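# A NOTE ON THE BEST POSSIBLE RATES OF DENSITY ESTIMATION FOR MIXING VARIABLES WITH KNOWN DEPENDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $X_t=F^{-1}(U_t)$, where $\{U_t\}$ is a strictly stationary sequence of uniform variables with known law. The unknown density $f=F'$ is bounded, is bounded away from zero at the origin, and is Lipschitz of order $\beta$ there (in Zygmund's sense if $\beta$ is an integer). We determine which minimax mean square rates for $f(0)$ the dependence can produce. For nonincreasing $b_n$, the rate $O(b_n^{2\beta})$ occurs for some sequence with finite first $\psi$-mixing coefficient if and only if $\sum 1/(n^2b_n)<\infty$. Necessity requires only a finite information rate. Sufficiency is realized by a one-dependent Markov chain with arbitrarily small $\psi(1)$, for which no delta sequence estimator improves on the iid rate. When $nb_n$ is nondecreasing, we also find the criterion for Markov chains with transition density in $L(\log L)^\kappa$, $0\le\kappa<1$.

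AMS Subject Classification: Primary 62G05; Secondary 62C20, 62M05.

Key words and phrases: Density estimation, delta sequences, known copula, minimax rates, mixing sequences, information rate.

## 1. Introduction and Definitions.

Walter and Blum (1979) obtained mean square rates for the estimators

$$\hat f_{m,n}(x)=n^{-1}\sum_{t=1}^n\delta_m(x,X_t) \tag{1.1}$$

built from a delta sequence $\{\delta_m\}$, and Ahmad (1980) studied them for stationary mixing observations. Under summable $\psi$-mixing he recovered the iid rate $n^{-2\beta/(2\beta+1)}$ for densities of smoothness $\beta$. He closes by calling this rate best possible, citing the iid lower bounds of Farrell (1972) and Wahba (1975). That is correct for the least favourable dependence, because iid sequences are mixing. It leaves open what is best possible under the *most* favourable dependence that his conditions allow.

Mixing coefficients depend only on the copula of a sequence, so it is natural to fix the copula and leave the marginal free. For smooth copulas, Chen, Wu and Yi (2009) estimate smooth functionals of the marginal of a Markov chain efficiently, at the usual root-$n$ rate. The closest earlier work is that of Einmahl and van den Akker (2011). For iid pairs they construct a non-smooth copula, knowledge of which allows the marginal distribution functions to be estimated at the rate $(\log n)/n$. The idea of designing a copula to carry fine information about the marginals is theirs. Root-$n$ density estimators are also known for time series whose model equation gives the marginal a special form; see Truquet (2016). These papers exhibit particular gains. They do not determine how large a gain weak dependence permits.

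**Definition 1.1.** *For a strictly stationary sequence $\{U_t\}$, put*

$$\phi(m)=\sup\frac{|P(AB)-P(A)P(B)|}{P(A)},\qquad \psi(m)=\sup\frac{|P(AB)-P(A)P(B)|}{P(A)P(B)},$$

*where $A\in\sigma(U_t,t\le0)$ and $B\in\sigma(U_t,t\ge m)$ have positive probability.*

These are Ahmad's $\phi_2$ and $\phi_3$. The sequence is one-dependent if $\psi(2)=0$.

**Definition 1.2.** *A copula sequence is a strictly stationary sequence $U=\{U_t\}$ with uniform marginals on $(0,1)$. If $(U_1,\dots,U_n)$ has a density $p_n$ for every $n$, its information rate is*

$$\mathcal I(U)=\sup_n n^{-1}\int p_n\log p_n .$$

*Otherwise $\mathcal I(U)=\infty$.*

If $\psi(1)<\infty$, then $p_n\le(1+\psi(1))^{n-1}$, so $\mathcal I(U)\le\log(1+\psi(1))$. For a Markov chain with transition density $q$ we have $\mathcal I(U)=\iint q\log q$.

**Definition 1.3.** *Let $\beta>0$ and $d=\lfloor\beta\rfloor$. A function $f$ is Lipschitz of order $\beta$ at $x$, with constant $L$, if for each $h\in(0,1]$ some polynomial $\pi$ of degree at most $d$ satisfies $|f-\pi|\le Lh^\beta$ on $[x-h,x+h]$. Let $\mathcal P$ be the class of densities on the line that have this property at $0$ and satisfy $f\le L$ and $f(0)\ge1/L$. Let $\mathcal H$ consist of those members of $\mathcal P$ that have the property at every $x$.*

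Up to constants, the smoothness condition in $\mathcal H$ is Hölder's for non-integer $\beta$ and Zygmund's for integer $\beta$. For $\beta<1$, the condition in $\mathcal P$ is that of Ahmad's Theorem 2.4. Throughout, $L\ge L_0(\beta)$ is fixed and large, and $\mathcal F$ is any class with $\mathcal H\subset\mathcal F\subset\mathcal P$.

**Definition 1.4.** *Given a copula sequence $U$ and a density $f$ with distribution function $F$, let $X_t=F^{-1}(U_t)$. The minimax risk is*

$$R_n(U)=\inf_{\hat f}\sup_{f\in\mathcal F}E[\hat f(X_1,\dots,X_n)-f(0)]^2,$$

*where the estimator $\hat f$ may depend on the law of $U$.*

Note that $F(X_t)=U_t$ and that $R_n$ is nonincreasing. For iid $U$, $R_n\asymp n^{-2\beta/(2\beta+1)}$.

We show that the rates attainable under Ahmad's condition $\sum\psi(m)<\infty$ are described exactly by a series test (Theorems 2.1 and 2.2). For example,

$$R_n(U)=O\big([n^{-1}\log n\,(\log\log n)^a]^{2\beta}\big)$$

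holds for some such $U$ if and only if $a>1$. The test is the same for every hypothesis between "$\mathcal I(U)<\infty$" and "one-dependent Markov chain with $\psi(1)\le\varepsilon$". It changes once the information rate may be infinite, and Theorem 2.5 gives the new criteria for Markov chains.

The lower bounds combine a hypercube prior with Fano's inequality, as is usual (see Yang and Barron (1999)). All sample sizes are then charged to a single information budget, by a telescoping argument in the spirit of the broadcast channel converse of Gallager (1974). The estimator in Theorem 2.2 refines a phase one binary digit at a time, as in Kitaev (1995).

## 2. Attainable Rates of Mean Square Error.

Below, $c$ and $C$ denote positive constants that do not depend on $f$, $n$, or the indices $j,J,m$. We write $X^n=(X_1,\dots,X_n)$, $I$ for mutual information, and $\operatorname{Ent}$ for differential entropy.

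**THEOREM 2.1.** *There is a constant $C$, depending only on $\beta$, such that every copula sequence satisfies*

$$\sum_{n=1}^\infty n^{-2}R_n(U)^{-1/(2\beta)}\le C\,(1+\mathcal I(U)). \tag{2.1}$$

**Proof.** *Step 1: a prior with many scales.* Fix a $C^\infty$ density $f_0\le1$ that equals $1$ on $[1/8,7/8]$ and is positive exactly on $(-1/8,9/8)$. Let $F_0$ be its distribution function. Fix a $C^\infty$ function $\omega$ supported in $(-1/2,1/2)$ with $\omega'(0)=1$, and an even integer $K\ge 2$ with

$$\|\omega'\|_\infty/(K^\beta-1)\le1/2. \tag{2.2}$$

Divide $[1/4,3/4)$ into $K^j/2$ cells of level $j$, of length $K^{-j}$ and with centres $x_{ji}$. Let $B_{ji}$ be independent uniform signs, independent of $U$. Write $B_j=(B_{ji})_i$ and $B=(B_1,\dots,B_J)$. Put

$$F_j(x)=F_{j-1}(x)+K^{-j(\beta+1)}\sum_iB_{ji}\,\omega(K^j(x-x_{ji})),\qquad F=F_J,\quad f=F'.$$

By (2.2), $f$ is a density, $f\le3/2$, and $f\ge1/2$ on $[1/4,3/4]$.

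The $j$th layer of $f$ is bounded by $CK^{-j\beta}$, and its derivative of order $d+1$ by $CK^{j(d+1-\beta)}$. On $[x-h,x+h]$, replace $f_0$ and the layers with $K^{-j}\ge h$ by their Taylor polynomials of degree $d$, and discard the other layers. Since $d+1>\beta$, the errors sum to at most $Ch^\beta$. Thus $f(x+\cdot)\in\mathcal H$ for all $x\in[1/4,3/4]$, provided $L_0(\beta)$ is large enough.

*Step 2: an accurate estimator decodes a layer.* Let $n_j$ be the least $n\ge2$ with $R_n\le K^{-2j\beta}/32$. If there is none, put $n_j=\infty$; such indices contribute zero below and are omitted. The sequence $n_j$ is nondecreasing and does not depend on $J$.

Take an estimator based on $n_j$ observations with maximal risk at most $K^{-2j\beta}/16$, and apply it to the translated data $X_t-x_{ji}$. With probability at least $3/4$, the result is within less than $K^{-j\beta}/2$ of $f(x_{ji})$. By (2.2),

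$$|f(x_{ji})-F_{j-1}'(x_{ji})-B_{ji}K^{-j\beta}|\le K^{-j\beta}/2 .$$

So each $B_{ji}$ can be recovered from $X^{n_j}$ and $B_1,\dots,B_{j-1}$ with error probability at most $1/4$. A binary variable with probabilities $1/4$ and $3/4$ has entropy less than $\log2-1/8$. Fano's inequality, applied to each of the $K^j/2$ independent signs, therefore gives

$$I(B_j;X^{n_j}\mid B_1,\dots,B_{j-1})\ge K^j/16,\qquad j\le J. \tag{2.3}$$

*Step 3: summation.* Assume $\mathcal I(U)<\infty$, and put

$$H_j(n)=n^{-1}\operatorname{Ent}(X^n\mid B_1,\dots,B_j),\qquad 0\le j\le J.$$

The observations lie in an interval of length $5/4$. Given $B$, their density is $p_n(F(x_1),\dots,F(x_n))\prod_t f(x_t)$. Hence

$$-\mathcal I(U)-\log(3/2)\le H_J(n)\le H_j(n)\le\log(5/4).$$

Given $B_1,\dots,B_j$, the sequence $\{X_t\}$ is stationary. So $\operatorname{Ent}(X_t\mid X^{t-1},B_1,\dots,B_j)$ is nonincreasing in $t$, and $H_j(n)$ is nonincreasing in $n$. By (2.3),

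$$H_{j-1}(n_j)-H_j(n_j)\ge\frac{K^j}{16n_j},\qquad\text{while}\qquad H_j(n_j)\ge H_j(n_{j+1}).$$

Adding these inequalities and letting $J\to\infty$, we obtain

$$\sum_jK^j/n_j\le16\,(1+\mathcal I(U)). \tag{2.4}$$

By the definition of $n_j$, for $n\ge2$,

$$R_n^{-1/(2\beta)}\le C\Big(1+\sum_jK^j1\{n\ge n_j\}\Big).$$

Since $\sum_{n\ge n_j}n^{-2}\le2/n_j$ and $R_1\ge R_2$, (2.1) follows from (2.4). □

For the upper bounds we use Markov's inequality: a polynomial of degree $D$ bounded by $M$ on $[-h,h]$ has derivative bounded by $D^2M/h$ there. Applied to the polynomial in Definition 1.3, it gives $|f(x)-f(0)|\le2Lh^\beta+2Ld^2h$ for $f\in\mathcal P$ and $|x|\le h^2$. Hence there is $h_*\in(0,1]$ such that

$$1/(2L)\le f\le L\quad\text{on }[-h_*,h_*],\qquad f\in\mathcal P. \tag{2.5}$$

**THEOREM 2.2.** *Let $b_n>0$ be nonincreasing and let $0<\varepsilon<1/2$. The following are equivalent.*

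(i) $\sum_n1/(n^2b_n)<\infty$.

(ii) *Some copula sequence with $\mathcal I(U)<\infty$ has $R_n(U)=O(b_n^{2\beta})$.*

(iii) *Some Markov copula sequence with $\psi(1)\le\varepsilon$ and $\psi(2)=0$ has $R_n(U)=O(b_n^{2\beta})$.*

**Proof.** Clearly (iii) implies (ii), and (ii) implies (i) by Theorem 2.1. Assume (i). We may suppose that $b_n\to0$, since $R_n\le L^2$.

Let $\zeta\le\min\{1/16,1/(d+2)\}$ be a small positive constant, chosen in Step 4 in terms of $d$ and $\varepsilon$ only. Put

$$\tau=\min\{h_*,\zeta/L\},\qquad h_j=\tau2^{-j/(\beta+1)},\qquad W_j=[-h_j,h_j],\qquad j\ge1.$$

Let $w_j$ be weights with $\sum w_j=1$ and $w_j\ge ch_j$, to be chosen in Step 6.

*Step 1: the chain.* Identify $[0,1)$ with the circle and write $e(x)=\exp(2\pi\mathrm ix)$. Partition $[0,1/4)$ into intervals of lengths $w_j/4$. Let $A_j$ be the union of the $j$th interval and its translates by $1/4$, $1/2$ and $3/4$. Define

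$$q(u,v)=1+\varepsilon\cos2\pi(2^ju-v),\qquad v\in A_j. \tag{2.6}$$

Thus, with probability $w_j$, the next observation reports noisily on the $j$th binary scale of the present one.

The function $q-1$ integrates to zero in $u$. It changes sign under $v\mapsto v+1/2$ and is unchanged under $u\mapsto u+1/2$. Hence $q$ is doubly stochastic and $\int q(u,v)q(v,z)\,dv=1$. The stationary Markov chain $U$ with transition density $q$ therefore has $\psi(1)\le\varepsilon$ and $\psi(2)=0$.

Put $g_j(v)=1_{A_j}(v)e(v)$. Since $A_j$ is invariant under translation by $1/4$,

$$P(U_{t+1}\in A_j\mid U_t)=w_j,\qquad E[g_j(U_{t+1})\mid U_t]=\tfrac12\varepsilon w_j\,e(2^jU_t). \tag{2.7}$$

Let $E_j$ be the set of points within $\zeta w_j$ of one of the eight endpoints of $A_j$. Its measure is at most $16\zeta w_j$, and

$$|g_j(v')-g_j(v)|\le2\pi\zeta1_{A_j}(v)+1_{E_j}(v)\quad\text{if }|v'-v|\le\zeta w_j. \tag{2.8}$$

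*Step 2: the estimator.* Let $n\ge2$ and let $\hat F$ be the empirical distribution function. For $r=0,\dots,d+1$ put

$$y_{jr}=rh_j/(d+2),\qquad V_{jr}=[y_{jr},y_{jr}+\zeta h_j]\subset W_j.$$

We define polynomials $P_j$ of degree at most $d+1$, starting from the constant $P_1=\hat F(0)$. Given $P_j$, let

$$S_{jr}=\sum_{t<n:\ X_t\in V_{jr}}g_j(\hat F(X_{t+1}))\,e(-2^jP_j(X_t)).$$

Let $Q_j$ be the polynomial of degree at most $d+1$ with

$$Q_j(y_{jr})=(2\pi)^{-1}\arg S_{jr}\in(-1/2,1/2]$$

for all $r$, where $\arg0=0$. Set $P_{j+1}=P_j+2^{-j}Q_j$.

For all data, $|2^{-j}Q_j'(0)|\le C2^{-j}/h_j\le Ch_j^\beta$. So the limit $\hat f=\lim_jP_j'(0)$ exists, and

$$|\hat f-P_j'(0)|\le Ch_j^\beta. \tag{2.9}$$

*Step 3: good events.* Put $\mu_{jr}=(n-1)w_jP(X_1\in V_{jr})$. By (2.5), $\mu_{jr}\ge cnw_jh_j$. Let $G_j$ be the event that $\sup|\hat F-F|\le\zeta w_j$ and that, for every $r$,

$$\Big|\sum g_j(U_{t+1})e(-2^jU_t)-\tfrac12\varepsilon\mu_{jr}\Big|\le\zeta\mu_{jr},$$

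$$\sum1_{A_j}(U_{t+1})\le2\mu_{jr},\qquad\sum1_{E_j}(U_{t+1})\le33\zeta\mu_{jr}.$$

The three sums run over those $t<n$ with $X_t\in V_{jr}$.

By (2.7) and $q\le2$, their means are $\varepsilon\mu_{jr}/2$, $\mu_{jr}$, and at most $32\zeta\mu_{jr}$. In each sum the terms are bounded by one and their second moments add up to at most $2\mu_{jr}$. The terms are independent when $t$ runs through a residue class modulo $3$. Bernstein's inequality, applied to the real and imaginary parts in each class, bounds the probability of each failure by $C\exp(-c\mu_{jr})$.

For an iid sample of size $k$, the empirical distribution function deviates by more than $y$ with probability at most $2\exp(-2ky^2)$ (Massart (1990)). Apply this to the odd and to the even observations, and use $w_j\ge ch_j$. Altogether,

$$P(G_j^c)\le C\exp(-cnw_jh_j). \tag{2.10}$$

*Step 4: each good event gives one more digit.* Call $P_j$ *accurate* if $|F-P_j|\le2^{-j}/4$ on $W_j$. On $G_1$, $P_1$ is accurate, because $Lh_1+\zeta w_1\le1/8$. We show that if $P_j$ is accurate and $G_j$ occurs, then $P_{j+1}$ is accurate.

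Let $\pi$ be the polynomial of Definition 1.3 for $W_j$. Put

$$D=2^j(F-P_j),\qquad\Pi(x)=2^j\Big(F(0)+\int_0^x\pi-P_j(x)\Big).$$

Then $\Pi$ is a polynomial of degree at most $d+1$, and on $W_j$,

$$|D|\le1/4,\qquad|D-\Pi|\le L2^jh_j^{\beta+1}\le\zeta. \tag{2.11}$$

By Markov's inequality, the oscillation of $D$ on $V_{jr}$ is at most $(2+(d+1)^2)\zeta$. Note also that

$$e(-2^jP_j(X_t))=e(-2^jU_t)\,e(D(X_t)).$$

In $S_{jr}$, first replace $\hat F(X_{t+1})$ by $U_{t+1}$, using (2.8). Then replace $D(X_t)$ by $D(y_{jr})$. The inequalities defining $G_j$ give

$$\big|S_{jr}-\tfrac12\varepsilon\mu_{jr}\,e(D(y_{jr}))\big|\le C_d\zeta\mu_{jr}.$$

Here and in the next two estimates, $C_d$ denotes constants depending only on $d$.

Since $|D(y_{jr})|\le1/4$, it follows for small $\zeta/\varepsilon$ that $|Q_j(y_{jr})-D(y_{jr})|\le C_d\zeta/\varepsilon$. The nodes $y_{jr}/h_j$ do not depend on $j$. So Lagrange's formula for $Q_j-\Pi$, together with (2.11), yields $|Q_j-D|\le C_d\zeta/\varepsilon$ on $W_j$. Choose $\zeta$ so that this is at most $1/8$. As $F-P_{j+1}=2^{-j}(D-Q_j)$, the polynomial $P_{j+1}$ is accurate.

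*Step 5: the risk.* If $P_j$ is accurate, then (2.11) and Markov's inequality give $|\pi(0)-P_j'(0)|\le Ch_j^\beta$. By (2.9),

$$|\hat f-f(0)|\le Ch_j^\beta.$$

For $j=1$ this bound holds for all data, since $P_1'=0$. By Step 4 it therefore holds when $j$ is the first index for which $G_j$ fails. If no $G_j$ fails, then $\hat f=f(0)$. From (2.10),

$$\sup_{f\in\mathcal P}E[\hat f-f(0)]^2\le C\sum_jh_j^{2\beta}\exp(-cnw_jh_j). \tag{2.12}$$

*Step 6: the weights.* Let $N_j=\min\{n:b_n\le h_j\}$. By (i),

$$\sum_j\frac1{h_jN_j}\le\sum_n\frac1{n^2}\sum_{j:\,h_j\ge b_n}\frac1{h_j}\le C\sum_n\frac1{n^2b_n}<\infty.$$

The $h_j$ decrease geometrically, so we may take $w_j$ proportional to the summable sequence

$$h_j+\sum_{l\ge j}\frac{(h_l/h_j)^{1/2}}{h_lN_l}.$$

For large $n$, let $l$ be the largest index with $h_l\ge b_n$. Then $N_l\le n$ and $h_l\le Cb_n$. For $j\le l$ we have $nw_jh_j\ge c(h_j/h_l)^{1/2}$. So the right side of (2.12) is at most

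$$C\sum_{j\le l}h_j^{2\beta}\exp\{-c(h_j/h_l)^{1/2}\}+C\sum_{j>l}h_j^{2\beta}\le Ch_l^{2\beta}\le Cb_n^{2\beta}.$$

This proves (iii). □

**Remark 2.3.** Delta sequence estimators obtain none of this gain. For the chain (2.6) and any square integrable $\delta(X_1)$, the bound $|q-1|\le\varepsilon$ gives

$$|\operatorname{Cov}(\delta(X_1),\delta(X_2))|\le\varepsilon\operatorname{Var}\delta(X_1),$$

and the covariances at larger lags vanish. The bias of (1.1) does not depend on $U$. Hence, at every $f$, the mean square error of (1.1) lies between $1-2\varepsilon$ and $1+2\varepsilon$ times its iid value. For Lipschitz order $1/2$, say, the maximal risk of every such estimator is at least $cn^{-1/2}$, while a suitable chain has $R_n=O(n^{-1}\log^2n)$.

**Remark 2.4.** Consider a ball of the Sobolev space $W_p^{(s)}$ with $\beta=s-1/p>0$, restricted to densities with $f(0)$ bounded below. By Taylor's formula it lies in a class $\mathcal P$. So (2.12) applies, and every rate passing the test (i) is attained on this ball too. Such a ball does not in general contain $\mathcal H$, and we have not proved that (i) is necessary for it.

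Next, we allow the information rate to be infinite. In the following theorem the case $\kappa=0$ means that a transition density exists, with no further condition.

**THEOREM 2.5.** *Let $k_n>0$ be nondecreasing and let $0\le\kappa<1$. There is a Markov copula sequence with a transition density $q$ such that*

$$\iint q\,(\log^+q)^\kappa<\infty\qquad\text{and}\qquad R_n(U)=O\big((k_n/n)^{2\beta}\big)$$

*if and only if*

(i) $k_n\to\infty$, *when $\kappa=0$;*

(ii) $\sum_{n\ge2}(\log n)^{\kappa-1}/(nk_n)<\infty$, *when $0<\kappa<1$.*

*In that case, for any $\varepsilon\in(0,1/2)$, the chain can be chosen with $\phi(m)\le\varepsilon^m$ for all $m\ge1$.*

**Proof.** *Necessity.* We use the prior and the numbers $n_j$ from the proof of Theorem 2.1. The entropies may now be infinite, so we work instead with

$$T_j(n)=I(B;X^n\mid B_1,\dots,B_j),$$

which is finite because $B$ takes finitely many values.

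Given $B$, the observations form a stationary Markov chain. For $t\ge2$, with every term conditioned also on $B_1,\dots,B_j$,

$$I(B;X_{t+1}\mid X^t)\le I(B,X_1;X_{t+1}\mid X_2,\dots,X_t)=I(B;X_t\mid X^{t-1}).$$

Thus $T_j(n)$ is the sum of the $n-1$ nonincreasing terms $T_j(2)$, $T_j(3)-T_j(2)$, and so on. It follows that $T_j(n)/(n-1)$ is nonincreasing for $n\ge2$. By the chain rule and (2.3), $T_{j-1}(n_j)-T_j(n_j)\ge K^j/16$. Dividing by $n_j-1$ and telescoping as before, we get

$$\sum_{j\le J}K^j/n_j\le16\,T_0(2)=16\,I(B;X_1,X_2). \tag{2.13}$$

Put $Y=\log^+q(U_1,U_2)$ and $M=\min\{J,\lceil Y\rceil\}$. Since $M$ is independent of $B$, we have $I(B;X_1,X_2)\le I(B;X_1,X_2\mid M)$.

Let $z<J$. Given $B$ and $M=z$, the density of $(X_1,X_2)$ is at most $(9/4)e^z/P(M=z)$. Comparison with the uniform law on $[-1/8,9/8]^2$ gives

$$I(B;X_1,X_2\mid M=z)\le z+\log\{4/P(M=z)\}.$$

For the case $M=J$, we first show that, for fixed $u$, $F^{-1}(u)$ takes at most $2^J$ values as $B$ varies. Outside $[1/4,3/4)$ we have $F=F_0$. Inside, $F=F_{j-1}$ at the endpoints of the cells of level $j$. So the cell of level $j$ containing $F^{-1}(u)$ is determined by $u$ and the restriction of $F_{j-1}$ to the parent cell. One more sign then determines $F_j$ on that cell. After $J$ signs, $F^{-1}(u)$ is determined. Conditioning further on $(U_1,U_2)$, which is independent of $B$, we obtain

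$$I(B;X_1,X_2\mid M=J)\le J\log4.$$

The Shannon entropy of $M$ is at most $1+EM$, by comparison with a geometric law. Therefore (2.13) gives

$$\sum_{j\le J}K^j/n_j\le C\,(1+E\min\{J,Y\}). \tag{2.14}$$

Now suppose $R_n=O((k_n/n)^{2\beta})$. Write $\bar k_j=k_{K^{2j}}$ and $n=\lceil aK^j\bar k_j\rceil$, where $a$ is a large constant. If $n\le K^{2j}$, then $k_n/n\le K^{-j}/a$, and so $n_j\le n$. Otherwise $1/\bar k_j<aK^{-j}$. In both cases $1/\bar k_j\le2aK^j/n_j+aK^{-j}$. Hence

$$\sum_{j\le J}1/\bar k_j\le C\,(1+E\min\{J,Y\}). \tag{2.15}$$

Since $Y<\infty$ almost surely, the right side is $o(J)$. This proves (i).

For $0<\kappa<1$, multiply (2.15) by $J^{\kappa-2}$ and sum over $J$. Using $\sum_JJ^{\kappa-2}\min\{J,Y\}\le C(1+Y^\kappa)$, we find

$$\sum_jj^{\kappa-1}/\bar k_j\le C(1+EY^\kappa)<\infty.$$

As $k_n$ is monotone, (ii) follows on grouping the terms with $K^{2j}\le n<K^{2j+2}$.

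*Sufficiency.* Let $\Delta_m=\exp(-2^m)$ for $m\ge1$, and let $\lambda_m\ge0$ satisfy $\sum\lambda_m\le\varepsilon$. Put $U_{t+1}=U_t+Z_t$ modulo one, with iid steps $Z_t$. With probability $\lambda_m$ a step has *type $m$* and is uniform on $[\Delta_m,\Delta_m+\Delta_m^2]$. With the remaining probability it is uniform on $[0,1)$.

A step of the last kind makes the future independent of the past, so $\phi(m)\le\varepsilon^m$. The intervals for different types are disjoint, which gives

$$\iint q(\log^+q)^\kappa\le C\Big(1+\sum_m\lambda_m2^{m\kappa}\Big). \tag{2.16}$$

Put $a=2\beta+2$. We claim that, for all large $n$,

$$R_n\le C(n\lambda_m)^{-2\beta}\quad\text{whenever }2^m\ge a\log n. \tag{2.17}$$

Write $\Delta=\Delta_m$, so that $\Delta\le n^{-a}$. Call $t<n$ *marked* if

$$|X_t|\le h_*/2\qquad\text{and}\qquad\Delta/L\le X_{t+1}-X_t\le4L\Delta.$$

By (2.5), $t$ is marked whenever $|X_t|\le h_*/2$ and $Z_t$ has type $m$. Conversely, a marked $t$ has $Z_t\in[\Delta/(2L^2),4L^2\Delta]$. This rules out the other types, because $\Delta_{m+1}=\Delta^2$ and $\Delta_{m-1}=\Delta^{1/2}$. So, outside an event of probability at most $4L^2n\Delta$, all marked steps have type $m$. For such a step,

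$$\xi_t=\Delta/(X_{t+1}-X_t)$$

is within $L\Delta$ of the average of $f$ over $[X_t,X_{t+1}]$.

For dyadic $h\in[1/n,h_*/2]$, consider the intervals

$$\Big[\frac{rh}{d+1},\frac{(r+1/2)h}{d+1}\Big],\qquad r=0,\dots,d.$$

Choose the least $h$ for which each interval contains some $X_t$ with $t$ marked. Take one pair $(X_t,\xi_t)$ from each, and interpolate these pairs by a polynomial of degree at most $d$. Let $\hat f$ be its value at $0$, truncated to $[0,L]$. If there is no such $h$, put $\hat f=0$.

Let $\pi$ be the polynomial of Definition 1.3 for the chosen $h$. Outside the exceptional event, Markov's inequality and $\Delta\le h^{\beta+1}$ give

$$|\xi_t-\pi(X_t)|\le Lh^\beta+C\Delta/h\le Ch^\beta.$$

The nodes are at least $h/(2d+2)$ apart, so $|\hat f-f(0)|\le Ch^\beta$.

Given the past up to time $t-1$, the variable $U_t$ has density at least $1/2$. Hence the conditional probability that $X_t$ lies in a given one of the intervals and $Z_t$ has type $m$ is at least $c\lambda_mh$. Using even $t$ only, we see that a given $h$ fails to qualify with probability at most $C\exp(-cn\lambda_mh)$. If $h$ is chosen, then either $h<2/n$ or $h/2$ failed. Therefore

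$$E[\hat f-f(0)]^2\le C\Big(n^{-2\beta}+\sum_{h\text{ dyadic}}h^{2\beta}e^{-cn\lambda_mh}+e^{-cn\lambda_m}+n\Delta\Big)\le C(n\lambda_m)^{-2\beta},$$

which is (2.17).

It remains to choose the $\lambda_m$. Under (ii), let $\nu_m=\lceil\exp(2^{m-1}/a)\rceil$. Grouping the terms with $\nu_{m-1}\le n<\nu_m$ shows that $\sum_m2^{m\kappa}/k_{\nu_m}<\infty$. Take $\lambda_m=c/k_{\nu_m}$ with $c$ small, so that $\sum\lambda_m\le\varepsilon$ and (2.16) is finite. For large $n$, the least $m$ with $2^m\ge a\log n$ has $\nu_m\le n$, and hence $\lambda_m\ge c/k_n$.

Under (i), choose $s_1<s_2<\cdots$ with $k_{s_i}\ge2^i$, and distinct $m_i$ with $2^{m_i}\ge a\log s_{i+1}$. Put $\lambda_{m_i}=\varepsilon2^{-i}$, and $\lambda_m=0$ for all other $m$. Then $\lambda_{m_i}\ge\varepsilon/k_n$ for $s_i\le n<s_{i+1}$.

In both cases (2.17) gives $R_n=O((k_n/n)^{2\beta})$. □

**Remark 2.6.** Let $a\ge0$ and $\kappa\ge0$. By Theorems 2.2 and 2.5, the rate $[n^{-1}(\log n)^a]^{2\beta}$ is attained by some Markov chain with transition density in $L(\log L)^\kappa$ if and only if

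$$a>\min\{\kappa,1\}.$$

In particular, finiteness of the series in (2.1) does not follow from $L(\log L)^\kappa$ integrability for any $\kappa<1$, even together with geometric $\phi$-mixing. Ahmad's $\phi$-mixing and $\psi$-mixing conditions thus lead to different best possible rates.
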